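# Depth Reduction for Scale-Stable Input-Convex Neural Networks on Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Initialisation strategies for Input-Convex Neural Networks (ICNNs) aim to keep signals bounded so that many layers can be used. We prove that if the signals also stay bounded on rescaled inputs, these layers are not needed for sequential computation. Consider a ReLU ICNN of size $S$, with arbitrary depth and weights, on symmetric log-concave inputs. Suppose that its mean output exceeds its value at the origin by at most $\mathrm{poly}(S)$ when the inputs are scaled by a sufficiently large multiple of $\log S$. Then an unconstrained ReLU network of polynomial size and depth $O(\log^3 S)$ reproduces it with inverse-polynomial error and failure probability. The result extends to all Lipschitz, convex, non-decreasing scalar activations. For Lipschitz ICNNs it holds uniformly on the cube. For ReLU ICNNs on Gaussian inputs, any fixed increase of the input variance suffices, at quasi-polynomial size, if the parameters and the forward and backward second moments are polynomially bounded. Finally, we construct stable convex networks of quasi-polynomial size that simulate arbitrary circuits, using either maxout units or inputs that are not log-concave.

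## 1 Introduction

**Input-convex networks.** An ICNN combines non-negative hidden weights with convex, non-decreasing activations, so that its output is convex in its input (Amos et al., 2017). Depth matters within this class. For example, a ReLU ICNN needs $d-1$ layers to compute the maximum of $d$ numbers (Bakaev et al., 2025). This does not tell us whether a deep ICNN performs a long sequential computation, since an ordinary network finds the maximum in logarithmic depth.

**Signal propagation.** Hoedt and Klambauer (2023) extended signal propagation theory to non-centred weights and derived an initialisation for ICNNs. In their experiments, ICNNs of moderate depth then train almost as well as ordinary networks. They also found that their fixed point for variance and correlation is unstable at practical widths. This raises a question about any future repair: can an ICNN with robustly bounded signals use its depth as an ordinary network does?

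**Stability limits sequential computation.** We answer this question when robustness means tolerating inputs of larger scale. On symmetric log-concave inputs, such an ICNN can be approximated by a small unconstrained network of polylogarithmic depth. The weights need not be random, so the result applies during and after training as well. Our first theorem assumes nothing about the magnitudes of the weights or hidden signals. Its hypothesis concerns only the function that the network computes.

**The mechanism.** Average the activations over a cloud of inputs centred at $x$. By Jensen's inequality, this average is an upper solution of the network equations at $x$. Its distance from the true activations gives every neuron a natural scale. We show that knowing these scales up to a constant factor lets Newton's method solve for all layers at once. The constant factor is paid once and does not accumulate over the layers.

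**Contributions.**

- We prove a polynomial-size depth reduction for ICNNs whose output stays bounded on logarithmically rescaled symmetric log-concave inputs, and for Lipschitz ICNNs on the cube (Theorem 1).
- For ReLU ICNNs on Gaussian inputs, we obtain a quasi-polynomial-size reduction from bounds on the parameters and the usual second moments. A small increase in input variance suffices (Theorem 2).
- We show that polynomial-size ReLU ICNNs with quasi-polynomial Lipschitz constants compute exactly non-uniform NC on Boolean inputs (Corollary 3).
- We show that stable convex networks of quasi-polynomial size simulate all circuits if they receive encoded inputs or use maxout units (Theorem 6).

## 2 Signal Propagation at Larger Input Scales

In this section, we fix the model and state the main results.

### 2.1 Background: Input-Convex Neural Networks

An ICNN on $\mathbb R^d$ with $n$ hidden neurons in $L$ layers computes

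$$
s_i=\sum_j w_{ij}h_j+\alpha_i(x),\qquad h_i=\phi_i(s_i),\qquad f(x)=\sum_i v_ih_i+\alpha_0(x).
$$

The functions $\alpha_i$ are affine, $w_{ij},v_i\ge0$, and $w_{ij}=0$ unless $j$ lies in an earlier layer than $i$. All skip-connections are thus allowed. Unless stated otherwise, $\phi_i=\mathrm{ReLU}$. The *size* is $S=n+d$. The *deltas* $\partial f/\partial s_i$ are those computed by back-propagation.

An *unconstrained network* is a ReLU network with weights of either sign. Inequalities and maxima of vectors are taken entry-wise. All implied constants, and constants written $C$, are absolute.

### 2.2 Bounded Outputs

We measure growth by the Jensen gap $\mathbb E f(Y)-f(0)$, for a centred random input $Y$ of larger scale than the data.

**Theorem 1.** *Let $f$ be a ReLU ICNN and $\varepsilon>0$. Let $Y$ be as in (a) or (b), suppose that $\mathbb E f(Y)-f(0)\le M$, and put $N=S+M/\varepsilon$. There is an unconstrained network $\hat f$ of*

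$$
\text{depth } O\big(\log^2(3L)\,\log N\big)\quad\text{and size } (S\log N)^{O(1)}
$$

*with the corresponding guarantee.*

*(a) Let $X$ be symmetric and log-concave, $0<p\le\frac12$, and $Y=RX$ with $R\ge64\ln(n/p)$. Then $|\hat f(X)-f(X)|\le\varepsilon$ with probability at least $1-p$.*

*(b) Let $Y$ be uniform on the $2d$ points $\pm8d\,e_k$. Then $|\hat f-f|\le\varepsilon$ everywhere on $[-1,1]^d$.*

*Both parts also hold for arbitrary Lipschitz, convex, non-decreasing activations $\phi_i$, with size $N^{O(1)}$ and with $R\ge C\ln(N/p)$ in (a).*

For polynomial $M/\varepsilon$, the depth is $O(\log^3S)$. Conversely, suppose that every such approximation of this size needs depth $L^{\Omega(1)}$. Then $N\ge\exp(L^{\Omega(1)})$. So if $S$ and $1/\varepsilon$ are polynomial in $L$, the output must explode on the rescaled inputs.

Two special cases are worth noting. A ReLU ICNN without biases is positively homogeneous, so in (a) we can take $M=R\,\mathbb E f(X)$, which involves only the data distribution. If $f$ is $\Lambda$-Lipschitz on $\mathbb R^d$, we can take $M=8d\Lambda$ in (b).

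### 2.3 Bounded Second Moments

Signal propagation theory usually tracks the second moments of pre-activations and deltas. If these are controlled, a much smaller change of scale is enough.

**Theorem 2.** *Let $X\sim\mathcal N(0,I_d)$, $V\ge1$ and $\varepsilon,p,\gamma\in(0,\frac12]$. Let $f$ be a ReLU ICNN whose parameters are at most $V$ in absolute value, and suppose that for every neuron*

$$
\mathbb E\Big[s_i\big(\sqrt{1+\gamma}\,X\big)^2\Big]\le V,\qquad
\mathbb E\Big[\frac{\partial f}{\partial s_i}(X)^2\Big]\le V.
$$

*Put $N=SV/(\varepsilon p\gamma)$. There is an unconstrained network $\hat f$ of depth $O(\log^2(3L)\log N)$ and size $\exp(O(\gamma^{-1}\log^2N))$ such that $|\hat f(X)-f(X)|\le\varepsilon$ with probability at least $1-p$.*

For polynomial $V/(\varepsilon p)$, the size is quasi-polynomial even when $\gamma=1/\mathrm{polylog}(S)$.

### 2.4 Boolean Inputs

Non-uniform NC is the class of Boolean function families that have circuits of polynomial size and polylogarithmic depth.

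**Corollary 3.** *A family of functions $\{0,1\}^d\to\{0,1\}$ is in non-uniform NC if and only if it is computed by ReLU ICNNs of polynomial size whose Lipschitz constants on $\mathbb R^d$ are at most $2^{\mathrm{polylog}(d)}$.*

Without the Lipschitz bound, polynomial-size ICNNs compute all polynomial-size circuits. Both facts are proved in Appendix B.3.

## 3 Depth Reduction for ICNNs

We first show that Newton's method is fast whenever a suitable upper solution exists. We then obtain upper solutions from the hypotheses of the two theorems.

### 3.1 Background: Smoothing and Newton's Method

Fix a layered matrix $W\ge0$ as above. For vectors $g$ and $a$, consider the system

$$
h=\max(g,\,Wh+a).\tag{1}
$$

We call $g$ the *obstacle*. For a scale vector $c>0$ and a temperature $\eta>0$, define

$$
F(z)_i=\eta c_i\ln\Big(e^{g_i/(\eta c_i)}+e^{(Wz+a)_i/(\eta c_i)}\Big).
$$

System (1) and the equation $h^\eta=F(h^\eta)$ have unique solutions, found layer by layer. We call them the *hard* and the *soft* solution. By induction over layers, $F(z)\le z$ implies $h^\eta\le z$. The same comparison holds for (1).

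The Jacobian of $F$ at $z$ is $DW$, where $D=\operatorname{diag}(\sigma)$ and $\sigma_i$ is the logistic function of the *logit* $(Wz+a-g)_i/(\eta c_i)$. Write $\bar\sigma=1-\sigma$. The Newton step is

$$
\mathcal T(z)=(I-DW)^{-1}\big(F(z)-DWz\big).
$$

Since $(DW)^L=0$, the inverse is non-negative and can be computed with $O(\log(3L))$ matrix products.

### 3.2 Barriers

A *barrier at scale $c$* for (1) is a vector $U$ such that

$$
U\ge\max(g,\,WU+a)\qquad\text{and}\qquad c\le U-h\le5c.
$$

The algorithm needs to know $c$, but not $U$. Put

$$
\|z\|_c=\max_i|z_i|/c_i,\qquad\lambda=\ln(3L),\qquad\bar\eta=\frac1{20\lambda},\qquad\omega=10^{-5}.
$$

**Lemma 4.** *Suppose that (1) has a barrier at scale $c$, and let $0<\eta,\eta'\le\bar\eta$.*

1. *We have $h\le h^\eta\le h+10\lambda\eta c$ and $\|h^\eta-h^{\eta'}\|_c\le20\lambda|\eta-\eta'|$.*
2. *If $\|z-h^\eta\|_c\le\omega\eta$, then $\|\mathcal T(z)-h^\eta\|_c\le\omega\eta/4$.*
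3. *At every such $z$, we have $(I-DW)^{-1}(\bar\sigma\odot c)\le10c$. Moreover, $DWy\le y$ for some $y$ with $0.9c\le y\le5c$.*

The proof is in Appendix A. It uses no bound on $W$ or on its powers.

**Proposition 5.** *Let $(g_t,a_t)$ be affine in $t\in[0,1]$. Suppose that each of these systems has a barrier at the same scale $c$, and that $t\mapsto h_t^{\bar\eta}$ is $40$-Lipschitz in $\|\cdot\|_c$. Let $0<\eta_1\le\eta_0\le\bar\eta$ and $\|z_0-h_0^{\eta_0}\|_c\le\omega\eta_0/2$. Then $O(\lambda\log(1/\eta_1))$ Newton steps from $z_0$ produce $z$ with*

$$
\|z-h_1\|_c\le11\lambda\eta_1 .
$$

*Suppose also that $n$, $1/\eta_1$ and all entries of $W,g_t,a_t,h_t,c,1/c$ are at most $B$ in absolute value. Then a threshold circuit of depth $O(\lambda^2\log B)$ and size $(n\log B)^{O(1)}$ computes such a $z$ from any approximation of the data and of $z_0$ to within $B^{-C}$.*

*Proof.* Raise the temperature from $\eta_0$ to $\bar\eta$ at $t=0$. Then move $t$ from $0$ to $1$. Finally, lower the temperature to $\eta_1$. Use steps of size $\omega\eta/(160\lambda)$ in $\eta$ and $\omega\bar\eta/320$ in $t$, shortening the last step of each phase. There are $O(\lambda\log(1/\eta_1))$ steps, and each moves the soft solution by at most $\omega\eta/8$.

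Make one Newton step at each parameter value, allowing a rounding error of $\omega\eta/8$. If the error was at most $\omega\eta$ before this step, then after the step and the parameter change it is at most $\omega\eta(\frac14+\frac18+\frac18)$. The new temperature is at least $\eta/2$, so Lemma 4(2) applies again. Lemma 4(1) gives the final bound. Appendix B.1 implements one step in depth $O(\lambda)$. ∎

### 3.3 Barriers from Bounded Outputs

We prove Theorem 1 for ReLU here. Other activations are reduced to this case in Appendix C.

**Scales.** Subtract from each $h_i$ a supporting affine function at $0$. The remainder $u_i$ is convex and non-negative, and $u_i(0)=0$. The vector $u(x)$ solves (1) with data $g(x),a(x)$ that are affine in $x$. Moreover, $f$ equals $v^\top u$ plus an affine function. Put

$$
\bar u=\mathbb E\,u(Y),\qquad c=\bar u/2,\qquad K=\{x:\ u(4x)\le\bar u\text{ and }u(-4x)\le\bar u\}.
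$$

The set $K$ is symmetric and convex, and $v^\top\bar u=\mathbb Ef(Y)-f(0)\le M$. We will approximate $f$ uniformly on $K$.

**The data lie in $K$.** For (a), we use Borell's lemma (Borell, 1974). It implies that if $X$ is log-concave and $A$ is symmetric and convex with $\mathbb P(X\in A)\ge\frac34$, then $\mathbb P(X\notin tA)\le3^{-t/2}$ for $t\ge1$.

By Markov's inequality and symmetry, the lemma applies to $A_i=\{x:u_i(\pm Rx)\le8\bar u_i\}$. If $x\in(R/32)A_i$, then $u_i(\pm4x)\le u_i(\pm32x)/8\le\bar u_i$. Hence

$$
\mathbb P(X\notin K)\le n\,3^{-R/64}\le p.
$$

For (b), let $x\in[-1,1]^d$. Then $4x$ is a convex combination of $0$ and the points $\pm8d\,e_k$, in which each of the latter has weight at most $1/(2d)$. Thus $u(4x)\le\bar u$, and the cube lies in $K$.

**The barrier.** For $x\in2K$, put

$$
U(x)=\tfrac12\big(\bar u+u(2x)\big).\tag{2}
$$

This is the average of $u$ under a distribution with mean $x$. Averaging the inequalities $u\ge g$ and $u\ge Wu+a$ gives $U(x)\ge\max(g(x),WU(x)+a(x))$. Since $0\le2u(x)\le u(2x)\le\bar u$, we also have

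$$
c\le U(x)-u(x)\le2c.
$$

Neurons with $\bar u_i=0$ have $u_i=U_i=0$ on $2K$, and we discard them. So $U(x)$ is a barrier at a scale $c>0$ that does not depend on $x$.

**Bounding the data.** If $g_i<u_i$ throughout $2K$, replace $g_i$ by $0$. If $(Wu+a)_i<u_i$ throughout $2K$, replace $a_i$ and row $i$ of $W$ by $0$. Because $u,U\ge0$, neither change affects the solutions or barriers on $2K$.

On $4K$ we have $g_i,a_i\le u_i\le\bar u_i$. If $g_i(x)=u_i(x)$ for some $x\in2K$, then

$$
g_i(0)=2g_i(x)-g_i(2x)\ge-\bar u_i.
$$

If $(Wu(x)+a(x))_i=u_i(x)$ for some $x\in2K$, then

$$
a_i(0)=2a_i(x)-a_i(2x)\ge\big(Wu(2x)-2Wu(x)\big)_i-\bar u_i\ge-\bar u_i.
$$

In this case, $W\bar u+a(0)\le\bar u$ also gives $(W\bar u)_i\le2\bar u_i$. By symmetry of $K$, all remaining data satisfy $|g_i|,|a_i|\le3\bar u_i$ on $4K$. After dividing coordinate $i$ by $c_i$, all data are therefore bounded by $6$.

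**The path.** Given $x\in K$, use the data $(g(tx),a(tx))$. The soft solution at temperature $\bar\eta$ is convex in $t$. For $t\in[-1,2]$ we have $tx\in2K$, so Lemma 4(1) places this solution between $0$ and $3c$. It is therefore $3$-Lipschitz on $[0,1]$. Its value at $t=0$ does not depend on $x$, and we store it as $z_0$.

Apply Proposition 5 with $\eta_0=\bar\eta$ and $\eta_1=\bar\eta/N$. The error in $v^\top u$ is at most $11\lambda\eta_1M/2\le\varepsilon$, and $B=N^{O(1)}$. The circuit depends on $x$ only through the $2n$ affine functions $g_i/c_i$ and $a_i/c_i$. Appendix B.2 converts it into the required network. ∎

### 3.4 Barriers from Bounded Second Moments

We now prove Theorem 2. Here the scale depends on $x$, and we compute it with polynomials of low degree.

**A small shift.** Define $h(x,\tau)=\mathrm{ReLU}(Wh(x,\tau)+\alpha(x))+\tau$, with output $f(x,\tau)$. These functions are jointly convex and non-decreasing in $\tau$. The sum $\sum_i\partial f/\partial h_i$ is a subgradient of $f(x,\cdot)$ at $0$, and the hypotheses bound its mean by $N^{O(1)}$. For $\beta=N^{-C}$, Markov's inequality gives

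$$
0\le f(X)-f(X,-\beta)\le\varepsilon/2
$$

with probability at least $1-p/4$. It therefore suffices to approximate $h^*=h(x,-\beta)$. This vector solves (1) with obstacle $-\beta$ and $a=\alpha(x)-\beta$.

**Gaussian averages.** For $r\in[0,1]$ and $Z\sim\mathcal N(0,I_d)$, let

$$
H(r)=\mathbb E_Z\,h\big(x+r\sqrt\gamma\,Z,\ (r-1)\beta\big).
$$

Then $H$ is convex in $r$ and $H(0)=h^*$. Averaging the network equations gives

$$
H(r)\ge\max(-\beta,\,WH(r)+a)+r\beta.\tag{3}
$$

By comparison, $H(r)\ge h^*+r\beta$. Convexity now shows that $\Delta=H(1)-H(\frac12)$ satisfies

$$
\beta\le H(1)-h^*\le2\Delta.\tag{4}
$$

**Computing the averages.** Fix $r\in\{\frac12,1\}$ and put $\rho=(1+r^2\gamma)^{-1/2}$. As a function of $x$, $H_i(r)$ equals $\mathbb E\,\psi(\rho x+\sqrt{1-\rho^2}Z)$, where $\psi(y)=h_i(y/\rho,(r-1)\beta)$. This Ornstein–Uhlenbeck operator multiplies Hermite components of degree $k$ by $\rho^k$.

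We have $-\beta\le\psi(y)\le h_i(y/\rho,0)$. The Gaussian mean of the convex function $h_i(\cdot,0)^2$ is non-decreasing in the variance, so $\mathbb E\,\psi(X)^2\le V+1$. Truncation at degree $k$ thus has $L^2$ error at most $\rho^k\sqrt{V+1}$.

Let $\kappa=\beta/(100nV)$ and take $k=O(\gamma^{-1}\log N)$. By Markov's inequality, with probability at least $1-p/2$ all truncation errors are at most $\kappa/4$, and all entries of $x$ and $H(1)$ are $N^{O(1)}$ in absolute value.

The truncated polynomials have $N^{O(k)}$ monomials, with coefficients bounded by $N^{O(k)}$. To evaluate them accurately, $O(k\log N)$ bits of each input coordinate suffice. One hidden layer of size $N^{O(k)}$ extracts these bits outside an event of probability $p/4$. A constant-depth threshold circuit of size $N^{O(k)}$ then evaluates the polynomials (Appendix B). We obtain vectors $\hat H$ and $\hat\Delta$ within $\kappa$ of $H(\frac12)$ and $\Delta$.

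**The path.** Keep $a$ fixed, and set

$$
c=\hat\Delta/2,\qquad g_0=\hat H,\qquad g_1=\max(-\beta,\ \hat H-4c),\qquad g_t=(1-t)g_0+tg_1.
$$

By (3), $\hat H\ge\max(-\beta,W\hat H+a)+\beta/4$. The hard solution at $t=0$ is therefore $\hat H$. By (4), $h^*\ge H(\frac12)-\Delta$ and $\kappa\le\Delta/50$. Hence $-\beta\le g_1\le h^*$, and the hard solution at $t=1$ is $h^*$.

The intermediate solutions $h_t$ lie between these two, so

$$
c\le\Delta-\kappa\le H(1)-h_t\le2\Delta\le5c.
$$

Together with (3), this makes $H(1)$ a barrier for every $t$. The derivative of the soft solution in $t$ is $(I-DW)^{-1}(\bar\sigma\odot(g_1-g_0))$. Since $0\le g_0-g_1\le4c$, Lemma 4(3) bounds its norm by $40$.

**The starting point.** Take $\eta_0=\eta_1=N^{-C'}$ with $C'$ sufficiently large. The vector $z=\hat H+\omega\eta_0c/2$ satisfies $Wz+a\le z-\beta/8$. We also have $e^{-\omega/2}+e^{-\beta/(8\eta_0c_i)}\le1$ for every $i$. Thus $F(z)\le z$ at $t=0$, which gives $\hat H\le h_0^{\eta_0}\le z$.

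Proposition 5 now applies with $z_0=\hat H$ and $B=N^{O(1)}$. The resulting output error is at most $11\lambda\eta_1v^\top c\le\varepsilon/2$. ∎

## 4 Related Work

*Input-convex neural networks.* Valerdi (2024), Gagneux et al. (2025) and Bakaev et al. (2025) show that ICNNs can need more layers than unconstrained networks for particular functions. Our results give shallow approximations for every ICNN that satisfies a growth condition. Brunck et al. (2026) show that two hidden ReLU layers represent every continuous piecewise affine function. That statement places no restriction on size, whereas size is the issue here.

*Signal propagation theory.* Poole et al. (2016) and Schoenholz et al. (2017) relate usable depth to moment recursions in random networks. Hoedt and Klambauer (2023) develop such recursions for ICNNs under a Gaussian approximation. Our hypotheses concern the true moments of a fixed network under a change of input scale. This notion of stability differs from the stability of their correlation fixed point.

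*Parallel evaluation.* The closest classical analogue is the theorem of Valiant et al. (1983), in which a property of the output, low degree, makes an arithmetic circuit parallelisable. Danieli et al. (2023) and Lim et al. (2024) evaluate deep or recurrent models by Newton's method. Gonzalez et al. (2025) prove polylogarithmic parallel time under conditions that make products of Jacobians decay exponentially. We assume no such decay.

*Optimisation.* The iteration itself is not our contribution. Softplus smoothing of complementarity problems goes back to Chen and Mangasarian (1996), and Newton's method for equations like (1) is policy iteration (Puterman and Brumelle, 1979). Gaubert and Vlassopoulos (2025) interpret ReLU and softplus networks as stopping games. Cohen et al. (2017) analyse Newton steps in the maximum norm, and Vladu (2025) solves symmetric M-matrix problems of this type with $\tilde O(n^{1/3})$ linear solves. What we add is the barrier, which replaces bounds on the matrix by growth conditions on the network.

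*Interactive proofs.* The constructions below adapt the reduction of several claims about a low-degree polynomial to one claim along a curve (Lund et al., 1992). Its use with space-bounded verifiers is due to Fortnow and Lund (1993) and Goldwasser et al. (2015). The counting step in Appendix D is a Johnson-type bound.

## 5 Limits of Depth Reduction

One might expect bounded signals to force depth reduction for every data distribution and every convex architecture. The next theorem is evidence against both expectations.

**Theorem 6.** *Let $\mathcal C$ be a non-constant Boolean circuit of fan-in two with $k$ inputs and with $T$ inputs and gates in total. The following networks exist, with size $2^{O(\log^2T)}$.*

*(a) A ReLU ICNN $f$ with $f(\mathrm{enc}(b))=\mathcal C(b)$ for all $b\in\{0,1\}^k$. The encoding is computed by a constant-depth threshold circuit within the same size bound. At the encoded inputs, all activations are $0$ or $1$, and the deltas of each layer sum to at most $e$. On the convex hull of the points $\pm T\,\mathrm{enc}(b)$, the output and all activations lie in $[0,eT]$.*

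*(b) An input-convex network on $\mathbb R^k$, built from maxima, averages and additions of linear functions, with two outputs $f_0,f_1$. Every unit vanishes at $0$ and is $1$-Lipschitz in the $\ell_1$ norm. With $b_i=\mathbf 1[x_i>0]$, every $x$ satisfies*

$$
f_{\mathcal C(b)}(x)-f_{1-\mathcal C(b)}(x)\ge\min_i|x_i|.
$$

The proof is in Appendix D. In (a), the tolerated scale $T$ far exceeds the logarithm of the size.

Suppose that Theorem 1(a) held for all symmetric distributions, or for maxout units. Then every polynomial-size circuit could be evaluated on most inputs by a network of polylogarithmic depth and quasi-polynomial size. Such a general speed-up is not expected, although we do not rule it out unconditionally.

## 6 Conclusion and Discussion

On symmetric log-concave inputs, an ICNN with scalar activations cannot both tolerate logarithmically larger inputs and perform an inherently long sequential computation. For ReLU ICNNs on Gaussian inputs, tolerating a slight increase of variance is already enough, under the bounds of Theorem 2 and at quasi-polynomial size. These conclusions do not depend on the initialisation or the training procedure. Theorem 6 identifies two ways around them: maxout units and strongly structured inputs.

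The shallow network is not an ICNN, so depth can still be useful for guaranteeing convexity. The reduction uses precomputed constants, and we make no claim of practical speed-ups. We do not know whether Theorem 2 holds with polynomial size, or with $\gamma=0$.

## A Analysis of the Newton Step

This section proves Lemma 4. Write $J=U-h$.

### A.1 The Soft Solution

Since $F(z)\ge\max(g,Wz+a)$, we have $h^\eta\ge h$. For the upper bound, allow $\eta\le2\bar\eta$ and put $\theta_\ell=\lambda\eta(1+\ell/L)\le\frac15$. For a neuron $i$ in layer $\ell$, let $z_i=h_i+\theta_\ell J_i$. Then $z_i-g_i\ge\lambda\eta c_i$, and

$$
(Wz+a)_i\le(1-\theta_{\ell-1})(Wh+a)_i+\theta_{\ell-1}(WU+a)_i
\le h_i+\theta_{\ell-1}J_i\le z_i-\lambda\eta c_i/L.
$$

Because $\lambda\ge1$, we have $e^{-\lambda}+e^{-\lambda/L}\le\frac1{3L}+1-\frac1{2L}\le1$. Hence $F(z)\le z$, and

$$
h\le h^\eta\le h+2\lambda\eta J\qquad(\eta\le2\bar\eta).\tag{5}
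$$

The smoothed maximum is the perspective of a convex function. It is therefore jointly convex in its arguments and $\eta$, and it is also non-decreasing in each of them. By induction over layers, $h^\eta$ is jointly convex in $(g,a,\eta)$ and non-decreasing in $\eta$. For $\eta'<\eta\le\bar\eta$, this gives

$$
0\le\frac{h^\eta-h^{\eta'}}{\eta-\eta'}\le\frac{h^{2\eta}-h^\eta}{\eta}\le4\lambda J\le20\lambda c.
$$

This proves part 1.

### A.2 Convergence

Let $\eta\le\bar\eta$ and $y=U-h^\eta$. By (5), $0.9c\le y\le5c$. Let $\sigma^*$ be the value of $\sigma$ at $h^\eta$, and put $\mu_i=\ln(1/\sigma_i^*)$. The definition of $F$ gives $h_i^\eta-(Wh^\eta+a)_i=\eta c_i\mu_i$. Since $WU+a\le U$, we obtain

$$
(Wy)_i\le y_i+\eta c_i\mu_i.\tag{6}
$$

So a row of $W$ can expand $y$ only to the extent that its gate $\sigma_i^*$ is closed.

Let $\|z-h^\eta\|_c\le\omega\eta$ and $\xi=6\omega\le\frac14$. By (6), the logits of neuron $i$ at $z$ and at $h^\eta$ differ by an amount $\zeta_i$ with

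$$
|\zeta_i|\le\frac{\omega(Wc)_i}{c_i}\le\frac{\omega(5+\eta\mu_i)}{0.9}\le\xi(1+\mu_i).
$$

By Taylor's theorem, the remainder $r=F(h^\eta)-F(z)-DW(h^\eta-z)$ has entries

$$
r_i=\tfrac12\eta c_i\zeta_i^2\,\tilde\sigma_i(1-\tilde\sigma_i),
$$

where $\tilde\sigma_i$ corresponds to an intermediate logit. We claim that, with $\sigma$ evaluated at $z$,

$$
\sigma_i\mu_i\le5\bar\sigma_i,\qquad0\le r_i\le10\eta\xi^2\bar\sigma_ic_i.\tag{7}
$$

Both $\ln\sigma$ and $\ln(1-\sigma)$ are $1$-Lipschitz functions of the logit. There are two cases.

- If $\mu_i\le2$, then $|\zeta_i|\le3\xi\le\frac34$. Since $\sigma_i^*\mu_i\le1-\sigma_i^*$, we get $\sigma_i\mu_i\le e^{3/2}\bar\sigma_i$. Also $r_i\le\frac92e^{3/4}\eta\xi^2\bar\sigma_ic_i$.
- If $\mu_i>2$, then $\sigma_i,\tilde\sigma_i\le e^{1/4-3\mu_i/4}\le e^{-5/4}$, so $\bar\sigma_i\ge\frac12$. The functions $\mu e^{-3\mu/4}$ and $(1+\mu)^2e^{-3\mu/4}$ decrease for $\mu\ge2$. Hence $\sigma_i\mu_i\le2e^{-5/4}$ and $r_i\le\frac92e^{-5/4}\eta\xi^2c_i$.

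In both cases (7) follows. Combining (6) and (7) gives

$$
(I-DW)y\ \ge\ \bar\sigma\odot(y-5\eta c)\ \ge\ \tfrac12\,\bar\sigma\odot c.
$$

Thus $DWy\le y$ and $(I-DW)^{-1}(\bar\sigma\odot c)\le2y\le10c$, which is part 3. Finally,

$$
0\le h^\eta-\mathcal T(z)=(I-DW)^{-1}r\le100\eta\xi^2c=3600\,\omega^2\eta c\le\omega\eta c/4,
$$

which is part 2. ∎

## B Circuits and Networks

Threshold circuits have polynomially bounded integer weights. Iterated addition, iterated multiplication, comparison and division of integers have such circuits of constant depth and polynomial size (Hesse et al., 2002).

### B.1 One Newton Step

Use fixed-point numbers with $b=O(\log B)$ bits. The function $e^{-t}$ on $t\ge0$ is computed to error $2^{-b}$ by $O(b)$ Taylor terms if $t\le b$, and by $0$ otherwise. For $u\in[0,1]$, the series for $\ln(1+u)=-\ln(1-\frac u{1+u})$ also needs $O(b)$ terms. Softplus and the logistic function are $1$-Lipschitz. So $F(z)$ and $Q=DW$ can be computed in constant depth with error $B^{O(1)}2^{-b}$.

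Next, use the identity

$$
(I-Q)^{-1}=\prod_{0\le j<\lceil\log_2L\rceil}\big(I+Q^{2^j}\big).
$$

By Lemma 4(3), $Q$ has operator norm at most $1$ for $\|\cdot\|_y$. This norm is within a factor $B^{O(1)}$ of the maximum norm. While the error is at most $1$, each squaring at most triples it and adds a rounding error. Each computed factor then has norm at most $3$. As $L\le B$, the total error is $B^{O(1)}2^{-b}$, which is below $\omega\eta/8$ for suitable $b$. The depth is $O(\lambda)$ and the size is $(nb)^{O(1)}$.

### B.2 Real Inputs

For integer $t$, we have $\mathbf 1[t\ge1]=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$. Threshold circuits are thus ReLU networks, and it remains to extract bits.

Suppose that $t\in[0,1)$ is at distance at least $\delta/2$ from every multiple of $2^{-b}$. Its leading bit is a steep ramp formed by two ReLUs. Subtracting this bit from $2t$ and repeating extracts $b$ bits in depth $O(b)$ and size $O(b^2)$. Alternatively, one hidden layer with $O(2^b)$ ramps extracts them all. Theorem 2 uses the second method, with $\delta$ small enough that the excluded set has probability at most $p/4$.

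Theorem 1 uses the first method, and removes the excluded set by a median of shifts (cf. Lu et al., 2021). Rescale the $m\le2n$ real inputs of the circuit into $[\frac14,\frac34]$, and put $\delta=2^{-b}/(2m+1)$. Run $2m+1$ copies, adding $j\delta$ to all inputs of copy $j\in\{0,\dots,2m\}$. Each input is at distance less than $\delta/2$ from the grid in at most one copy. At least $m+1$ copies therefore receive valid approximations and estimate $v^\top u$ to within $\varepsilon$.

The median of all estimates has the same accuracy. A sorting network of depth $O(\log m)$ computes it (Ajtai et al., 1983), with one ReLU layer per round of comparisons. Adding the affine part of $f$ completes the network.

### B.3 Proof of Corollary 3

Given a circuit of fan-in two and depth $D$, represent each wire by two convex functions $r_0,r_1$ that indicate its value on Boolean inputs. For an input wire these are $1-x_j$ and $x_j$. For a gate with incoming pairs $r,r'$, create the four neurons $\mathrm{ReLU}(r_a+r'_{a'}-1)$. Sum them according to the truth table of the gate. The resulting ICNN has four neurons per gate and Lipschitz constant at most $8^D$.

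Conversely, use the threshold circuit behind Theorem 1(b), with $\varepsilon=\frac14$. The normalised affine data are bounded on the cube, and so are their coefficients. The coefficients $v_ic_i$, and those of the affine part of $f$, are at most $2^{\mathrm{polylog}(d)}$. All of them can therefore be rounded to polylogarithmically many bits. Comparing the result with $\frac12$ gives a threshold circuit of polynomial size and polylogarithmic depth. Each threshold gate has a Boolean circuit of polynomial size and logarithmic depth. ∎

## C General Activation Functions

Define $u$, $\bar u$ and $K$ as in Section 3.3. The proof that the data lie in $K$ used only convexity. In case (a), let $K'$ be the intersection of $K$ with a centred ball, large enough that $\mathbb P(X\notin K')\le p/2$. In case (b), let $K'$ be the cube.

**Approximating one activation.** Let $s_i(K')=[s_-,s_+]$, with the endpoints attained at $x_\pm$. Choose subgradients $\kappa_\pm\ge0$ of $\phi_i$ at $s_\pm$, and $\xi_\pm$ of $s_i$ at $x_\pm$. Then

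$$
(\kappa_+-\kappa_-)(s_+-s_-)\le\langle\kappa_+\xi_+-\kappa_-\xi_-,\ x_+-x_-\rangle\le2\bar u_i.
$$

The first inequality follows from convexity of $s_i$. For the second, note that $\kappa_\pm\xi_\pm$ are subgradients of $u_i$ up to a common shift. Apply the subgradient inequality at $x_\pm$ in the direction $\pm(x_+-x_-)$, and use $0\le u_i\le\bar u_i$ on $3K$.

Let $\psi_i\le\phi_i$ be the maximum of tangents at $m+1$ equally spaced points of $[s_-,s_+]$. Then $\phi_i-\psi_i\le\delta\bar u_i$ on this interval, where $\delta=2/m$. Take $m=\lceil8L(1+2M/\varepsilon)\rceil$. Denote the network with activations $\psi_i$ by $\tilde h,\tilde f$. By monotonicity, $\tilde f\le f$ everywhere.

**Propagating the error.** Fix $x\in K'$, and let $U=\frac12(\mathbb E\,h(Y)+h(2x))$ and $J=U-h(x)$. As for (2), we have $\bar u/2\le J\le\bar u$. Jensen's inequality gives $\phi_i(s_i+(WJ)_i)\le U_i$.

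Suppose that $\tilde h\ge h-\theta J$ in all layers before that of $i$, where $0\le\theta\le1$. Convexity and monotonicity of $\psi_i$ give

$$
(1+\theta)\psi_i(s_i)\le\psi_i\big(s_i-\theta(WJ)_i\big)+\theta\,\psi_i\big(s_i+(WJ)_i\big)\le\tilde h_i+\theta U_i.
$$

Hence $\tilde h_i\ge h_i-(\theta+4\delta)J_i$. Since $4L\delta\le1$, induction over the layers yields $f-\tilde f\le4L\delta M\le\varepsilon/2$ on $K'$. In particular, $\mathbb E\tilde f(Y)-\tilde f(0)\le M+\varepsilon/2$.

Each $\psi_i$ is a non-decreasing affine function plus a non-negative combination of at most $m$ shifted ReLUs. Substituting the affine terms into later layers preserves non-negativity of the weights. So $\tilde f$ is a ReLU ICNN with at most $L$ layers and $N^{O(1)}$ neurons. Apply the ReLU case with $\varepsilon/2$ and $p/2$. ∎

## D Stable Networks that Simulate Circuits

This section proves Theorem 6.

### D.1 Encoding the Wires

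Number the wires $1,\dots,T$ in topological order, with the inputs first and the output last. Let $b_j$ be the value of wire $j$. Put

$$
m=\lceil\log_2T\rceil,\qquad\tau=\frac1{T+1},\qquad\ell=\lceil2eT/\tau\rceil,
$$

and choose a prime $q\in[m\ell^2,2m\ell^2]$. Assign distinct points $p_j\in\{0,1\}^m\subset\mathbb F_q^m$ to the wires. Let $\chi_j$ be the multilinear polynomial that indicates $p_j$ on $\{0,1\}^m$, and put $P_j=\sum_{i\le j}b_i\chi_i$.

For $j=k,\dots,T$, the network maintains a table $E_j[z,a]$, indexed by $z\in\mathbb F_q^m$ and $a\in\mathbb F_q$. An entry is called *true* if $P_j(z)=a$, and *false* otherwise.

Suppose that $b_j=\mathrm{op}(b_i,b_{i'})$, and extend $\mathrm{op}$ arbitrarily to $\mathbb F_q^2$. For each $z$, let $\Gamma_z$ be the curve of degree at most two that passes through $z,p_i,p_{i'}$ at the parameters $0,1,2$. For each univariate polynomial $\pi$ of degree at most $2m$, define

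$$
A[z,\pi]=\frac1q\sum_{t\in\mathbb F_q}E_{j-1}\big[\Gamma_z(t),\pi(t)\big],\qquad
\mathrm{val}(z,\pi)=\pi(0)+\mathrm{op}\big(\pi(1),\pi(2)\big)\chi_j(z).
$$

The polynomial $\pi^*=P_{j-1}\circ\Gamma_z$ averages only true entries, and $\mathrm{val}(z,\pi^*)=P_j(z)$. Every other $\pi$ meets a true entry for at most $2m$ values of $t$. The total number of averages is at most $Tq^{3m+1}=2^{O(\log^2T)}$.

### D.2 ReLU Units

Let $\mathrm{enc}(b)[z,a]=\mathbf 1[P_k(z)=a]$. Each entry tests a linear form modulo $q$, which takes constant threshold depth. Put $\psi(s)=\mathrm{ReLU}\big((s-\tau)/(1-\tau)\big)$, and define

$$
E_k=\psi(x),\qquad E_j[z,a]=\sum_{\pi:\ \mathrm{val}(z,\pi)=a}\psi\big(A[z,\pi]\big),\qquad f=E_T[p_T,1].
$$

This is a ReLU ICNN with at most $T$ layers. Since $2m/q<\tau$, induction shows that on encoded inputs true entries equal $1$ and false entries equal $0$. Hence $f(\mathrm{enc}(b))=\mathcal C(b)$.

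Inactive neurons have strictly negative pre-activations. Each active neuron after the first layer receives total weight $1/(1-\tau)=1+1/T$ from active neurons. The deltas of a layer therefore sum to at most $(1+1/T)^T\le e$.

Now let $x$ lie in the convex hull of the points $\pm T\,\mathrm{enc}(b)$. Then $\sum_aE_k[z,a]\le T(1+1/T)$ for all $z$. Suppose that $\sum_aE_{j-1}[z,a]\le\mu\le eT$ for all $z$. Two distinct polynomials agree in at most $2m$ points, so any $r$ of them satisfy

$$
\sum_\pi A[z,\pi]\le\mu\Big(1+\binom r2\frac{2m}q\Big)\le\mu\Big(1+\frac{r^2}{\ell^2}\Big).
$$

If $\ell$ polynomials had $A[z,\pi]>\tau$, this would give $\ell\tau<2\mu\le\ell\tau$, which is impossible. So their number $r$ is less than $\ell$, and $\mu r^2/\ell^2\le r\tau$. Applying the displayed bound to these $r$ polynomials yields

$$
\sum_aE_j[z,a]=\sum_\pi\psi\big(A[z,\pi]\big)\le\frac\mu{1-\tau}.
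$$

Each layer thus increases the bound by a factor $1+1/T$, and it never exceeds $eT$. This proves (a).

### D.3 Maxout Units

Define

$$
E_k[z,a]=\max\Big\{\sum_i(2b_i'-1)x_i:\ b'\in\{0,1\}^k,\ \sum_ib_i'\chi_i(z)=a\Big\},\qquad
E_j[z,a]=\max_{\pi:\ \mathrm{val}(z,\pi)=a}A[z,\pi].
$$

The first table is computed by dynamic programming over $i$, with $q$ states for each $z$. Empty maxima equal $-\infty$. Whether a unit equals $-\infty$ does not depend on $x$, so such units are omitted. Every remaining unit is convex, vanishes at $0$ and is $1$-Lipschitz in the $\ell_1$ norm.

For the sign pattern $b$ of $x$, true entries of $E_k$ equal $\|x\|_1$. False entries are smaller by at least $2\min_i|x_i|$. Each gate preserves the value of the true entries and retains at least a fraction $1-2m/q$ of this gap. Since $q\ge4mT$, at least half of the gap remains at the end.

Take $f_a=E_T[p_T,a]$ for $a\in\{0,1\}$. Both outputs are finite because $\mathcal C$ takes both values. This proves (b). ∎
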